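# Decision Boundaries That Do Not Cross: Capacity and Exact Extraction of Logical Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU classifier can be rewritten as a logical circuit over linear classifiers, but the construction of Snyder and Vishwanath locates the decision boundary by grid search, which confines it to low dimension. We show that the exponential dependence on dimension can be removed whenever the pieces of the boundary do not cross.

Suppose the decision boundary, on a convex polyhedral domain in $\mathbb R^n$, is contained in $s$ flat convex walls, no two of which cross. We recover an exact circuit from label queries and counterexamples in time $2^{\tilde O(\log^2 s)}$ times a polynomial in the dimension and the bit precision. We assume nothing about architecture, margin or general position. We also prove an unconditional matching lower bound: $s$ disjoint walls can enclose $2^{\tilde\Omega(\log^2 s)}$ regions. The tildes hide powers of $\log\log s$.

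The result covers every classifier whose two classes are both unions of few convex polyhedra, with arbitrary overlaps inside each class. It thus gives a geometric counterpart of the learnability of Boolean functions with small DNF and CNF, although in the geometric setting decision trees can require exponential size.

## 1 Introduction

Snyder and Vishwanath (2020) proposed to study a deep network through its decision boundary. They rewrite the classifier as an AND/OR circuit of linear classifiers, indexed by the activation states found on the boundary, and use this circuit both for interpretation and to measure capacity. They attribute the small circuits in their experiments to the rarity of intersections among neuron boundaries. They close by asking how such circuits could be found in dimensions too high for a grid search.

We take the absence of intersections as our only hypothesis. We describe the boundary by convex walls, which may end on one another but may not pass through one another. How much can such a classifier express, and how hard is it to recover? In fixed dimension both answers are polynomial in the number of walls. We determine them, up to lower-order factors in the exponent, when the dimension is allowed to grow.

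The paper makes three contributions.

1. We show that a classifier with $s$ non-crossing walls is an XOR of $2^{\tilde O(\log^2 s)}$ conjunctive rules, and we find such a circuit from labels and counterexamples (Theorems 1 and 2). A bounded amount of crossing is also allowed.
2. We deduce a quasi-polynomial exact learning algorithm for classifiers having both a small OR-of-ANDs and a small AND-of-ORs over halfspaces (Corollary 1).
3. We show that the exponent for walls is optimal up to powers of $\log\log s$, for both capacity and query complexity (Theorem 4).

The main new tool is a counting theorem for the corners of a decision boundary (Theorem 3), proved with Huang's sensitivity theorem. The algorithm and the longer proofs are in the Appendix.

## 2 Setting and Notation

The domain $\Omega\subseteq\mathbb R^n$ is a nonempty open convex polyhedron, possibly all of $\mathbb R^n$. A *form* is a nonzero affine function. Logarithms are base 2.

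A *classifier* is a map $f:\Omega\to\{0,1\}$ that is constant on each open cell in $\Omega$ of some finite hyperplane arrangement $\mathcal A$. We include the facet hyperplanes of $\Omega$ in $\mathcal A$. The classifier has *precision $B$* if $\mathcal A$ can be taken to be $\mathcal A_B$, the set of all hyperplanes with integer coefficients of absolute value at most $2^B$. For a rational ReLU network $\mathcal N$ on $\mathbb R^n$, the classifier $[\mathcal N(x)\ge0]$ has precision polynomial in the description length of $\mathcal N$.

An input is *regular* if $f$ is constant near it. For a network, this includes every input with $\mathcal N(x)\neq0$. A circuit *computes* $f$ if it agrees with $f$ at every regular input.

The *decision boundary* $\partial f$ is the set of points of $\Omega$ having no neighborhood on which $f$ is almost everywhere constant. It is the union, within $\Omega$, of the closed facets between cells with different labels.

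**Definition 1.** A *wall* is a nonempty $(n-1)$-dimensional set
$$F=\{x:\ell_0(x)=0,\ \ell_1(x)>0,\dots,\ell_m(x)>0\}.$$
We call $\ell_0$ its *carrier*. The number $m$ is unrestricted. A classifier is *$(s,\kappa)$-walled* if there are at most $s$ walls such that

- their closures cover $\partial f$, and
- no point of $\Omega$ lies in $\kappa+1$ of the walls with linearly independent normals.

The non-crossing case is $\kappa=1$. Walls in the same hyperplane may overlap, and a wall may extend beyond the decision boundary. We assume $s\ge2$ and $\kappa\ge1$, and write
$$T=s^{\,\kappa^2\log s\,\log^2(2\kappa\log s)}.$$
For constant $\kappa$, this is $2^{\tilde O(\log^2s)}$.

A *label query* returns $f(x)$ at a rational $x\in\Omega$. An *equivalence query* proposes a circuit. The reply either confirms that it computes $f$ or gives a regular rational input on which it errs.

## 3 Lessons From Simple Classifiers

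### 3.1 Which Boundaries Do Not Cross?

Call $f$ *$(p,q)$-two-sided* if, up to null sets, its positive class is a union of $p$ convex polyhedra and its negative class is a union of $q$ convex polyhedra. Every decision then has a conjunctive explanation drawn from a short list. An input may have many explanations.

**Proposition 1.**

1. Fix all weights of a ReLU network except the output bias. For all but finitely many values of that bias, the classifier is $(s,1)$-walled whenever at most $s$ activation states occur on $\{\mathcal N=0\}$.
2. A $(p,q)$-two-sided classifier is $(pq,1)$-walled.
3. Any Boolean function of $\kappa$ classifiers, each $(s,1)$-walled, is $(\kappa s,\kappa)$-walled.

The least possible number of walls depends only on the classifier, and it can be far smaller than the number of boundary states. For example, the network that computes $\max_i x_i$ by a running maximum has at least $2^{n-1}$ boundary states, but $n$ walls suffice.

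### 3.2 Why Not a Decision Tree?

A Boolean function with a small DNF and a small CNF has a decision tree of quasi-polynomial size (Ehrenfeucht and Haussler, 1989). This fails for halfspaces, even if the tree may test any halfspace it likes.

**Proposition 2.** The classifier $[\min_i x_i\le\min_j y_j]$ on $\mathbb R^m\times\mathbb R^m$ is $(m,m)$-two-sided. Every decision tree with affine tests that computes it has at least $2^m$ leaves.

We therefore need an operation besides splitting the domain. We will also pass to the *jump* of the classifier across a hyperplane.

## 4 Recovering the Circuit From Its Labels

**Theorem 1.** Every $(s,\kappa)$-walled classifier is computed by an XOR of ANDs of linear classifiers, of total size $T^{O(1)}$. The class of all such classifiers on $\Omega$, counting labels only at regular inputs, has VC dimension at most $n\,T^{O(1)}$.

Parity has AND/OR formulas of quadratic size, and negations can be absorbed into the linear classifiers. So the circuit can also be written as an AND/OR hierarchy of size $T^{O(1)}$.

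**Theorem 2.** There is a deterministic algorithm which, given only $n$ and $B$, learns every $(s,\kappa)$-walled classifier of precision $B$ from label and equivalence queries. It outputs a circuit as in Theorem 1 after $T^{O(1)}$ equivalence queries. Its running time is $\mathrm{poly}(n,B,b)\,T^{O(1)}$, where $b$ is the largest bit length of a counterexample.

**Corollary 1.** Every $(s,s)$-two-sided classifier of precision $B$ can be learned exactly in time
$$\mathrm{poly}(n,B,b)\cdot s^{O(\log s\,(1+\log\log s)^2)}.$$

Data can replace the equivalence queries, by the conversion of Angluin (1988). Under any distribution on regular inputs of length at most $b$, error $\varepsilon$ with confidence $1-\delta$ takes $T^{O(1)}\varepsilon^{-1}\log(2/\delta)$ random examples. This number does not depend on the dimension. When the weights of a network are available, a label query is one forward pass.

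## 5 A Theory of Non-Crossing Boundaries

### 5.1 Iterated Jumps: Notation and Technique

A *flag* of length $|u|=k$ is a chain of affine subspaces
$$u=(\mathbb R^n=L_0\supset L_1\supset\dots\supset L_k),$$
where each $L_i$ is a hyperplane of $L_{i-1}$ cut out by a member of $\mathcal A$. A point of $L_k$ is *generic* if every member of $\mathcal A$ through it contains $L_k$.

Choose vectors $v_i$ parallel to $L_{i-1}$ but not to $L_i$. Around a generic $z\in L_k\cap\Omega$, consider the small box
$$\pi(t)=z+\sum_{i=1}^k t_i\,\epsilon^{k+1-i}v_i,\qquad t\in[-1,1]^k .$$
The *level* of a form $\ell$ is the least $i$ such that $\ell$ vanishes on $L_i$, or $\infty$ if there is none. Write $\ell'$ for the linear part of $\ell$. If the level is $i\le k$, then $\ell(z)=0$, $\ell'(v_i)\neq0$, and $\ell'(v_j)=0$ for $j>i$. Hence $\ell(\pi(t))$ depends only on $t_1,\dots,t_i$, and for small $\epsilon$,
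$$\operatorname{sign}\ell(\pi(t))=\operatorname{sign}\big(t_i\,\ell'(v_i)\big)\quad\text{whenever }t_i=\pm1. \tag{1}$$
A form with $\ell(z)\ne0$ has constant sign on the box. In particular, the corners of the box lie in open cells. Define the *iterated jump*
$$f_u(z)=\bigoplus_{\beta\in\{\pm1\}^k}f(\pi(\beta)).$$
By (1), it is independent of the $v_i$ and of small $\epsilon$, and it is constant on each cell that $\mathcal A$ induces in $L_k\cap\Omega$.

Write $uJ$ for the extension of $u$ by a hyperplane $J$ of $L_k$. Then $f_{uJ}(z)$ is the XOR of the values of $f_u$ on the two sides of $J$ at $z$.

We next measure how closely a wall follows a flag. A wall $F$ is *charged* at step $i$ if $\bar F\cap L_{i-1}$ lies in one closed side of $L_i$. Let $w_u(F)$ be its number of charges. For $W\subseteq L_k\cap\Omega$, put
$$\Phi_u(W)=\sum_{F:\ \bar F\cap W\ne\emptyset}2^{w_u(F)}.$$

**Lemma 1.** If $J^+$ and $J^-$ are the open sides of $J$ in $L_k$, then
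$$\Phi_u(W\cap J^+)+\Phi_u(W\cap J^-)+\Phi_{uJ}(W\cap J)\le3\,\Phi_u(W).$$

*Proof.* A wall not charged at the new step contributes its weight at most once to each term. A charged wall misses one side and contributes at most twice its weight to the third term. ∎

So a hyperplane is either useful to split on or inexpensive to jump across. To exploit this, we need to know how many inexpensive sequences of jumps there are.

Call $u$ *$w$-light* if there is a generic $z\in L_k\cap\Omega$ with $f_u(z)=1$ such that $w_u(F)\le w$ for every wall with $z\in\bar F$.

**Theorem 3.** For an $(s,\kappa)$-walled classifier and $w\ge1$, every $w$-light flag has length at most $4\kappa^2w^2$. The number of $w$-light flags is at most
$$s^{O(\kappa^2w\log^2(2\kappa w))}.$$

The length bound alone would give an exponent quadratic in $w$. The proof shows that about $\kappa^2w$ walls, up to logarithmic factors, determine the entire flag. This saving is what makes Theorems 1 and 2 nearly tight.

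### 5.2 How Much Can Disjoint Walls Express?

One might expect walls that never cross to enclose only polynomially many regions. They can enclose far more.

**Theorem 4.** In each of the following settings, for infinitely many $s$, there are $M$ disjoint nonempty open convex sets in $\Omega\subseteq\mathbb R^n$, with $n\le s$, such that the indicator of any union of them is $(s,1)$-walled and has precision $\mathrm{poly}(s)$.

1. $\Omega=\mathbb R^n$ and $M=s^{\Omega(\sqrt{\log s})}$.
2. $\Omega$ is an open polytope and $M\ge s^{\log s/(\log\log s)^{O(1)}}$.

Consequently, the VC dimension is at least $M$, and a deterministic exact learner needs at least $M$ queries. There is also a distribution under which every learner using at most $M/2$ examples and label queries has expected error at least $1/4$ on some target.

Theorems 1 and 2 hold on every domain $\Omega$, so part 2 matches them for constant $\kappa$. Part 1 rules out a polynomial bound even on the whole space.

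## 6 Related Work

Snyder and Vishwanath (2020) are the source of the circuit viewpoint and of the emphasis on boundaries that do not intersect. Piwek et al. (2023) also advocate counting boundary pieces. Hard-label cryptanalytic extraction, as in Ito et al. (2026), aims to recover the weights of a network. We recover a classifier without assuming that it has any particular parameterization.

On the Boolean cube, Ehrenfeucht and Haussler (1989) learn functions with small DNF and CNF in quasi-polynomial time, and Bshouty (1995) does so in polynomial time with queries. The idea of splitting when one branch is much simpler comes from the former paper.

The closest geometric result is by Kwek and Pitt (1998). Building on Baum (1991), they learn a convex polyhedron with label queries in polynomial time. They extend this to disjoint polyhedra, at a cost polynomial in the inverse gap between them. We use the same idea of finding hyperplanes by bisection. Bshouty et al. (1998) treat geometric concepts in constant dimension, and Alman et al. (2026) learn functions of few halfspaces without queries. We know of no earlier quasi-polynomial algorithm for overlapping two-sided classifiers in unbounded dimension.

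For non-crossing facets in fixed dimension $n\ge3$, Paterson and Yao (1990) construct binary space partitions of size $O(s^{n-1})$. Iterated jumps along flags go back to Varchenko and Gelfand (1987), and $\Phi$ is a multiplicative-weights potential.

Our first lower bound uses the tournaments of Erdős (1963), in the spirit of Raskin's (2018) lower bound for unambiguous automata. The second uses the unambiguous DNFs of Balodis et al. (2021).

## 7 Conclusions

When the dimension and precision are polynomial in $s$, the worst-case capacity, query complexity and extraction time for $s$ non-crossing walls are all $2^{\tilde\Theta(\log^2s)}$. A classifier with a simple boundary can therefore be converted to a logical circuit in high dimension, whatever network computes it.

We make no claim that training produces few walls, and the extracted circuit need not be the smallest one. Our lower bound concerns the full class of walled classifiers. Whether two-sided classifiers can be learned in polynomial time remains open, as does the best dependence on $\kappa$.

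## References

- S. Aaronson, S. Ben-David, R. Kothari, S. Rao, A. Tal (2021). Degree vs. approximate degree and quantum implications of Huang's sensitivity theorem. *STOC*.
- J. Alman, S. Patel, R. Servedio (2026). Learning functions of halfspaces. arXiv:2603.08700.
- D. Angluin (1988). Queries and concept learning. *Machine Learning* 2.
- K. Balodis, S. Ben-David, M. Göös, S. Jain, R. Kothari (2021). Unambiguous DNFs and Alon–Saks–Seymour. *FOCS*.
- E. Baum (1991). Neural net algorithms that learn in polynomial time from examples and queries. *IEEE Trans. Neural Networks* 2.
- N. Bshouty (1995). Exact learning Boolean functions via the monotone theory. *Inf. Comput.* 123.
- N. Bshouty, P. Goldberg, S. Goldman, H. D. Mathias (1998). Exact learning of discretized geometric concepts. *SIAM J. Comput.* 28.
- A. Ehrenfeucht, D. Haussler (1989). Learning decision trees from random examples. *Inf. Comput.* 82.
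- P. Erdős (1963). On a problem in graph theory. *Math. Gazette* 47.
- A. Frank, É. Tardos (1987). An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7.
- M. Göös, S. Kiefer, W. Yuan (2022). Lower bounds for unambiguous automata via communication complexity. *ICALP*; arXiv:2109.09155.
- H. Huang (2019). Induced subgraphs of hypercubes and a proof of the sensitivity conjecture. *Ann. Math.* 190.
- A. Ito, T. Miura, Y. Todo (2026). End-to-end hard-label cryptanalytic model extraction using efficient sign recovery. arXiv:2609.21941.
- S. Kwek, L. Pitt (1998). PAC learning intersections of halfspaces with membership queries. *Algorithmica* 22.
- M. Paterson, F. Yao (1990). Efficient binary space partitions for hidden-surface removal and solid modeling. *Discrete Comput. Geom.* 5.
- P. Piwek, A. Klukowski, T. Hu (2023). Exact count of boundary pieces of ReLU classifiers. arXiv:2306.08805.
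- M. Raskin (2018). A superpolynomial lower bound for the size of non-deterministic complement of an unambiguous automaton. *ICALP*.
- C. Snyder, S. Vishwanath (2020). Deep networks as logical circuits: generalization and interpretation. arXiv:2003.11619.
- A. Varchenko, I. Gelfand (1987). Heaviside functions of a configuration of hyperplanes. *Funct. Anal. Appl.* 21.

## 8 Appendix

### 8.1 The Algorithm: Definitions and Rules

Call a hyperplane *visible* if it meets $\partial f$ in dimension $n-1$. A visible hyperplane belongs to $\mathcal A$ and carries a wall, so there are at most $s$ of them. The algorithm keeps a set $\mathcal K$ of visible hyperplanes, initially empty. Whenever it finds another, it adds it to $\mathcal K$ and restarts.

Between restarts it maintains a tree of nodes, created only when needed. Each node has a flag $u$, ending in a subspace $L$, and a relatively open convex *window* $W\subseteq L\cap\Omega$. Its task is to predict $f_u$ on $W$. The root has the flag of length zero and window $\Omega$. Windows are used only in the analysis.

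The *cuts* of a node are the distinct hyperplanes of $L$ of the form $L\cap H$ with $H\in\mathcal K$. Each cut $J$ has three children:

- two *side children*, with flag $u$ and windows $W\cap J^\pm$;
- one *jump child*, with flag $uJ$ and window $W\cap J$.

Every node counts the updates it has received. For each cut, the child with the smallest counter is *active*. Ties are broken in a fixed order, with the jump child first. A node may also hold an *anchor*, which is a generic point $a\in W$ with $f_u(a)=1$. Initially it has none.

**Prediction at $x$.**

1. If $x$ lies on the side belonging to some active side child, return the prediction of the first such child.
2. Otherwise, if there is no anchor, return 0.
3. Otherwise, for each cut $J$ separating $a$ from $x$, ask its jump child for a prediction at $[a,x]\cap J$. Return 1 XOR all these predictions.

**Update at a point $x$ where the prediction differs from $f_u(x)$.** Increase the counter, and act according to the rule that was used.

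1. Update that side child at $x$, and discard the anchor.
2. Take as anchor a point in the same cell of $L$ as $x$.
3. Compute the true jumps at the crossing points by label queries. If some jump child erred, update one such child at its crossing point and discard the anchor. If none erred, find a new visible hyperplane and restart.

The algorithm proposes the root's predictor as an equivalence query and updates the root at each counterexample.

**The predictor is a circuit.** Let $J=L\cap\{\ell=0\}$ with $\ell(a)<0<\ell(x)$. In homogeneous coordinates, the crossing point is
$$\ell(\hat x)\,\hat a-\ell(\hat a)\,\hat x. \tag{2}$$
This expression is linear in $\hat x$ and has positive homogenizing coordinate. So the inputs that reach rule 3 at a given node form an intersection of halfspaces, with at most $s+1$ for each node on the path from the root. The prediction is the XOR of these conjunctions over all anchored nodes.

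We make each halfspace open or closed so that the circuit's value at $x$ equals its value at $x+(\epsilon,\epsilon^2,\dots,\epsilon^n)$ for small $\epsilon$. Each counterexample is replaced by such a shifted point. It remains a counterexample because it was regular.

The map (2) sends the homogenization of $L$ onto that of $J$. Hence a form that does not vanish on a node's subspace pulls back to a nonzero form of the input. For small $\epsilon$ the shifted point avoids all such pullbacks of $\mathcal A$, so every point delivered to a node is generic.

**A restart is justified.** Suppose that in rule 3 all jump children were right but the node was wrong. Then $f_u$ differs at two generic points of $[a,x]$ that no cut separates. Some pair of corresponding corners of their boxes has different labels. By (1), no member of $\mathcal K$ separates these corners. Some visible hyperplane does separate them, so it is new.

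### 8.2 Counting Light Flags

We use Huang's (2019) theorem in the spectral form stated by Aaronson et al. (2021). An edge of the cube is *sensitive* for a Boolean function $\varphi$ if its endpoints have different values.

> The adjacency matrix of the graph of sensitive edges has spectral norm at least $\sqrt{\deg\varphi}$, where $\deg$ is the degree as a real multilinear polynomial.

Call a subcube *odd* if $\varphi$ has an odd number of ones on it. On an odd subcube, $\varphi$ has full degree. Moreover, any chosen coordinates of an odd subcube can be fixed so that the remaining subcube is odd.

Fix a flag $u$ of length $k\ge1$ and a generic $z$ with $f_u(z)=1$. The whole cube is then odd for $\varphi(\beta)=f(\pi(\beta))$.

We first normalize the description of each wall. If an inequality has the same finite level $i$ as the carrier, subtract the multiple of the carrier that makes it vanish on $L_{i-1}$. The wall is unchanged, and the new form is nonzero because the wall is nonempty. So we may assume that no inequality shares a finite level with its carrier. A wall is charged at the level of each of its forms of finite level.

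By moving $z$ slightly within $L_k$, we may also assume that no defining form of infinite level vanishes at $z$. Such a move preserves the conditions in the definition of lightness. Take $\epsilon$ small enough for all these forms.

**Lemma 2.** If the edge at $\beta$ in direction $i$ is sensitive, there is a wall $F$ such that

- its carrier has level $i$;
- each of its inequalities $\ell$ of finite level $j$ satisfies $\beta_j\ell'(v_j)>0$;
- each of its inequalities of infinite level is positive at $z$.

In particular, $\bar F$ contains a neighborhood of $z$ in $L_k$. We say that $F$ *blocks* the edge.

*Proof.* The image of the edge under $\pi$ meets $\partial f$, and hence some $\bar F$. By (1), every form of level other than $i$ has constant nonzero sign along this segment. So the carrier of $F$ has level $i$. Its inequalities have other levels, and are therefore positive along the whole segment. ∎

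**Lemma 3.** Let $I$ be a nonempty set of sensitive directions at $\beta$, with blocking walls $F_i$ for $i\in I$. Then some $F_i$ has forms at no fewer than $|I|/(2\kappa)$ distinct levels in $I$.

*Proof.* Suppose each $F_i$ has forms at no more than $d$ levels in $I$. Draw an arc $i\to j$ if $j\in I\setminus\{i\}$ is the level of a form of $F_i$. Out-degrees are at most $d-1$, so every subgraph has a vertex of degree at most $2d-2$. The graph can therefore be colored with $2d-1$ colors. It suffices to show that an independent set $I'$ has at most $\kappa$ elements.

Set $t_j=\beta_j$ for $j\notin I'$. For $i\in I'$ in increasing order, choose $t_i\in(-1,1)$ so that the carrier of $F_i$ vanishes at $\pi(t)$. This is possible by (1), and later choices do not affect it.

The inequalities of these walls all have levels outside $I'$, so they are positive at $\pi(t)$. Thus $\pi(t)\in\Omega$ lies in every $F_i$ with $i\in I'$. Their carriers have distinct levels, so their normals are linearly independent. Hence $|I'|\le\kappa$. ∎

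From now on, suppose $z$ witnesses that $u$ is $w$-light. By Lemmas 2 and 3, each vertex has at most $2\kappa w$ sensitive edges. Huang's theorem gives
$$k\le4\kappa^2w^2 .$$

Say that a wall *covers* $(i,\tau)\in[k]\times\{\pm1\}$ if its carrier has level $i$, or if it has an inequality $\ell$ of level $i$ with $\tau\ell'(v_i)>0$.

**Lemma 4.** For every nonempty $V\subseteq[k]$ there are signs $(\sigma_j)_{j\notin V}$ and a family of at most $\lceil32\kappa^2w\ln(2k)\rceil$ walls with two properties:

- each wall blocks an edge of the subcube fixed by $\sigma$;
- together they cover $V\times\{\pm1\}$.

*Proof.* Choose $\sigma$ so that the subcube is odd, and select walls greedily. Let $U\neq\emptyset$ be the set of pairs still uncovered, and let $V'$ be the set of levels occurring in $U$. For each $i\in V'$ choose $\tau_i$ with $(i,\tau_i)\in U$. Restrict further to an odd subcube with free coordinates $V'$.

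Orient each sensitive edge of this subcube in direction $i$ away from its endpoint with $\beta_i=\tau_i$. Let $D$ be the adjacency matrix of this orientation and $d$ its largest row sum. Column sums are at most $2\kappa w$. By Huang's theorem,
$$\sqrt{|V'|}\le\|D+D^{\mathsf T}\|\le2\sqrt{2\kappa w\,d}.$$
So some vertex $\beta$ has a set $I$ of at least $|V'|/(8\kappa w)$ sensitive directions with $\beta_i=\tau_i$.

By Lemmas 2 and 3, one blocking wall covers $(i,\tau_i)$ for at least $|I|/(2\kappa)$ indices $i\in I$. Since $|V'|\ge|U|/2$, this wall covers at least a $1/(32\kappa^2w)$ fraction of $U$. Initially $|U|\le2k$, and the bound follows. ∎

**Proof of Theorem 3.** We have proved the length bound. To count, we recover $u$ from $k$ and a few families given by Lemma 4. We use the following observation.

> (∗) Suppose a family covers both $(i,+1)$ and $(i,-1)$. If $x\in L_{i-1}$ satisfies the closed versions of all its level-$i$ constraints, then $x\in L_i$.

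Indeed, write $x=y+tv_i$ with $y\in L_i$. The constraints force both $t\ge0$ and $t\le0$.

*The last subspace.* Take the family for $V=[k]$. By (∗), the intersection of the closures of its walls lies in $L_k$. By Lemma 2, it contains a neighborhood of $z$ in $L_k$. Its affine hull is therefore $L_k$.

*The intermediate subspaces.* Suppose the $L_i$ are known for some set of indices containing $0$ and $k$. For each pair $p<q$ of consecutive known indices with $q-p\ge2$, let $m=\lfloor(p+q)/2\rfloor$. Let $V$ be the union of the intervals $(p,m]$. We show that the single family for this $V$ determines all these $L_m$.

Fix one such pair. For a wall $F$ in the family, define
$$C_F=\{y+\lambda(x-y'):\ x\in\bar F\cap L_p,\ \ y,y'\in L_q,\ \ \lambda\ge0\}.$$
This set is determined by $F$, $L_p$ and $L_q$. We claim that it consists exactly of the points of $L_p$ satisfying the closed constraints of $F$ with levels in $(p,q]$.

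Those forms vanish on $L_q$, which gives one inclusion. Conversely, let $x\in L_p$ satisfy those constraints. For $j=q+1,\dots,k$ in turn, move $x$ along $v_j$ so as to satisfy the constraints of level $j$. This is possible because they consist either of the carrier alone or of inequalities that all increase along $\beta_jv_j$, by Lemma 2. Each move is parallel to $L_q$ and leaves forms of lower level unchanged. Forms of level at most $p$ vanish throughout $L_p$. The resulting point $x'$ thus satisfies all closed constraints of finite level. For small $\delta>0$, the point $z+\delta(x'-z)$ lies in $\bar F\cap L_p$. Hence $x\in C_F$, proving the claim.

By the claim and (∗), $\bigcap_F C_F\subseteq L_m$. Now let $t_j=\sigma_j$ for $j\in(m,q]$ and $t_j=0$ otherwise, so that $\pi(t)\in L_m$. The constraints with levels in $(p,m]$ vanish on $L_m$. Those with levels in $(m,q]$ are inequalities, because all carriers have levels in $V$, and they are positive at $\pi(t)$ by (1). So $\bigcap_FC_F$ contains a neighborhood of $\pi(t)$ in $L_m$, and its affine hull is $L_m$.

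After at most $\lceil\log k\rceil$ rounds, every subspace is known. The sets $V$ depend only on $k$ and the round. So $u$ is determined by $k$ and a list of
$$(1+\lceil\log k\rceil)\,\lceil32\kappa^2w\ln(2k)\rceil$$
walls, with repetitions allowed. Summing over $k\le4\kappa^2w^2$ proves the theorem. ∎

### 8.3 Proofs of Theorems 1 and 2

If $f=0$ almost everywhere, the first proposed circuit is correct. Assume otherwise.

Put $w=\lfloor2\log s\rfloor+1$, and define
$$\nu(u)=\sum_{u'}2^{|u'|-|u|},$$
summed over the $w$-light flags $u'$ that extend or equal $u$. Then
$$\sum_J\nu(uJ)\le\nu(u)/2. \tag{3}$$
The root flag $u_0$ is light. By Theorem 3 we can choose $\Lambda\ge1$ with
$$\nu(u_0)^2\le s^\Lambda,\qquad \Lambda=O\big(\kappa^2\log s\,\log^2(2\kappa\log s)\big).$$
For a node with flag $u$ and window $W$, let
$$Y=\Phi_u(W)^{8\Lambda}\,\nu(u)^{16}.$$
Call the node *admissible* if $\nu(u)\ge1$ and $Y\le s^{16\Lambda}$. The root is admissible, since its potential $\Phi$ is at most $s$.

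**Lemma 5.** Between restarts, an admissible node receives at most $\max(1,Y)$ updates, not counting one that ends in a restart.

*Proof.* The active children change only when an update is passed down, and the anchor is then discarded. So the anchor never lies on the side of an active side child. In rule 3 the same holds for $x$, so every cut separating $a$ from $x$ has its jump child active. Thus only active children are updated, and the three counters of a cut differ by at most one.

Call a cut $J$ *live* if $f_{uJ}=1$ at some generic point of $W\cap J$. A node that has never been updated predicts 0. If $J$ is not live, its jump child therefore never errs and stays active, and none of its three children is updated.

Let $m_J$ be the smallest counter of the cut $J$. Between any two settings of the anchor, an update is passed down. The node's own count $M$ thus satisfies
$$M\le1+2\sum_{J\text{ live}}(3m_J+2). \tag{4}$$

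We use induction on $\lfloor Y\rfloor$. If no cut is live, (4) suffices. Otherwise list the live cuts $J_1,\dots,J_h$ in decreasing order of $\nu(uJ_j)$, and write $\Phi=\Phi_u(W)$.

Admissibility gives $\Phi\le s^2$. So each wall whose closure meets $W$ has at most $2\log s$ charges along $u$, and at most $w$ along $uJ_j$. Hence every $uJ_j$ is light. By (3),
$$1\le\nu(uJ_j)\le\nu(u)/(2j).$$
Lemma 2 gives $\Phi\ge1$, so $Y\ge(2h)^{16}$.

We claim that some child of $J_j$ has value $Y'\le Y/(2j)^4$. Put $\delta=(2j)^{1/\Lambda}$.

- If $\Phi_{uJ_j}(W\cap J_j)\le\delta\Phi$, the jump child has $Y'\le Y(2j)^8(2j)^{-16}$.
- Otherwise, by Lemma 1, a side child has potential at most $\frac{3-\delta}{2}\Phi\le\delta^{-1/2}\Phi$. For that child, $Y'\le Y(2j)^{-4}$.

In either case the child is admissible. Since $Y/(2j)^4\ge1$, induction gives $m_{J_j}\le Y/(2j)^4$. Substituting in (4),
$$M\le1+10\,Y\sum_{j\ge1}(2j)^{-4}\le1+0.7\,Y\le Y.\qquad∎$$

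Let $M_0=s^{16\Lambda}=T^{O(1)}$. There are at most $s$ restarts, so there are at most $(s+1)(M_0+1)$ counterexamples in all. Each completed update reaches at most one node that had never been updated. So the tree always has at most $M_0$ updated nodes, and every proposed circuit has size $T^{O(1)}$.

**Proof of Theorem 1.** Run the procedure with real arithmetic and with $\mathcal K$ equal to the set of all visible hyperplanes. Supply a regular counterexample as long as one exists. No restart occurs, so by Lemma 5 the process ends with a circuit computing $f$.

After padding, all these circuits apply one fixed Boolean function to $R=T^{O(1)}$ linear classifiers. On $m\geq 2$ points they produce at most $m^{O(nR)}$ labelings. By the finer count $(em/(n+1))^{(n+1)R}$, valid for $m\ge n+1$, the VC dimension is $O(nR\log(2R))$. ∎

**Proof of Theorem 2.** It remains to bound the arithmetic. Here *short* means having bit length polynomial in $n,B,b$. A short form that is nonzero at a short point has absolute value at least $2^{-\mathrm{poly}(n,B,b)}$ there. So whenever the relevant forms and points are short, a sufficiently small $\epsilon$ can be computed from their length bounds and is itself short.

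*Anchors.* Frank and Tardos (1987) give a polynomial-time algorithm with the following guarantee. Given $y\in\mathbb Q^d$ and a positive integer $N$, it finds $\bar y\in\mathbb Z^d$ with $\|\bar y\|_\infty\le2^{4d^3}N^{d(d+2)}$ such that $c\cdot\bar y$ and $c\cdot y$ have the same sign for all integer $c$ with $\|c\|_1<N$.

Apply it to $(x,1)$ with $N=(n+1)2^B+1$. This gives an anchor in the same cell of $L$ as $x$, of length $\mathrm{poly}(n,B)$. A path in the tree composes at most $n$ maps of the form (2). Hence all forms in the circuit, and all pullbacks of $\mathcal A_B$, have length $\mathrm{poly}(n,B)$. The shifted counterexamples, crossing points and box corners are therefore short.

*Jumps.* Each update passed to a jump child uses up an anchor, which took an earlier update to set. So a jump child's counter is at most half its parent's. An updated node thus has $2^{|u|}\le M_0$, and each value $f_{uJ}$ costs at most $2M_0$ label queries.

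*New hyperplanes.* At a restart we have two short generic points $y,y'$ with different labels, not separated by $\mathcal K$. Shift $y'$ within its cell to avoid every hyperplane spanned by $y$ and an intersection of two members of $\mathcal A_B$. These hyperplanes are short. The segment $[y,y']$ now crosses members of $\mathcal A_B$ one at a time, at short rational parameters.

Bisect the segment, moving query points slightly along it to keep them generic. Continued fractions then give the exact location $z$ of a crossing where the label changes. The hyperplane $H$ crossed there is visible and is not in $\mathcal K$.

Take a small subsegment around $z$ whose ends lie in the two adjacent cells. Translate it by $\delta e_1,\dots,\delta e_n$, with $\delta$ small enough that the ends stay in these cells. Each translate crosses only $H$, and we locate its crossing in the same way. These $n$ points and $z$ span $H$.

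All queries lie in $\Omega$, because $\Omega$ is convex and its facet hyperplanes belong to $\mathcal A_B$. Each update takes time $\mathrm{poly}(n,B,b,s,M_0)$, as required. ∎

Corollary 1 follows from Theorem 2 and Proposition 1.

### 8.4 Proof of Theorem 4

In both constructions we call the $M$ convex sets *pockets*. We cover their boundaries by the closures of walls that are pairwise disjoint within $\Omega$. Every union of pockets is then $(s,1)$-walled.

**Part 1.** Let $r$ be large and $q=4^r$. There is a tournament on $\mathbb F_q$ in which every set of at most $r$ vertices is beaten by a single vertex. Indeed, a random tournament fails with probability at most $\binom qr(1-2^{-r})^{q-r}<1$.

Let $P$ be the set of polynomials over $\mathbb F_q$ of degree less than $r$. For each nonzero $g\in P$, fix a vertex $\alpha(g)$ that beats all roots of $g$.

Use coordinates $\lambda_{l,g}$, for $l\in[r]$ and $g\in P$, subject to $\sum_g\lambda_{l,g}=1$ for each $l$. This affine space is our $\mathbb R^n$. Let $\Delta$ be the polytope where all coordinates are positive, and put $\eta=q^{-r}/2$. For $x\in P^r$, define the pocket
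$$R_x=\{\lambda\in\Delta:\ \lambda_{l,g}<\eta\text{ whenever }g\ne x_l\}.$$
The pockets are nonempty. They are disjoint because, for each $l$, some $\lambda_{l,g}$ exceeds $\eta$.

For $g\neq x_l$, put $\alpha=\alpha(g-x_l)$. Let $F(x,l,g)$ be the subset of $\Delta$ on which

- $\lambda_{l,g}=\eta$;
- $\lambda_{l,g'}<\eta$ for $g'\notin\{g,x_l\}$;
- $\lambda_{l',g'}<\eta$ whenever $l'\ne l$ and $g'(\alpha)\ne x_{l'}(\alpha)$.

The closure of this wall contains the facet $\lambda_{l,g}=\eta$ of $R_x$. The wall depends only on $l$, $g$, $x_l$ and the values $x_{l'}(\alpha)$ for $l'\neq l$. So there are at most $rq^{3r-1}$ such walls.

Suppose $\lambda$ lies in both $F(x,l,g)$ and $F(x',l',g')$. Choose $y\in P^r$ with $\lambda_{j,y_j}>\eta$ for every $j$. The constraints force $y_l=x_l$ and $y_j(\alpha)=x_j(\alpha)$, so the first wall equals $F(y,l,g)$. Likewise, the second equals $F(y,l',g')$.

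If $l=l'$, the constraints force $g=g'$, and the walls coincide. If $l\ne l'$, then $\lambda_{l',g'}=\eta$ forces $\alpha$ to be a root of $g'-y_{l'}$. Thus $\alpha'=\alpha(g'-y_{l'})$ beats $\alpha$. By symmetry $\alpha$ beats $\alpha'$, a contradiction.

Add the relatively open facets of $\Delta$ as further walls. The total is at most $s=q^{3r}=2^{6r^2}$, and $n\le s$. There are $q^{r^2}=s^{r/3}$ pockets, and the precision is $O(\log s)$.

**Part 2.** We use the theorem of Balodis et al. (2021), as stated in Göös et al. (2022, Theorem 6).

> For every $c$ there is a Boolean function on $N\le\mathrm{poly}(c)$ variables that has a width-$c$ DNF with pairwise inconsistent terms, and whose 0-certificate complexity is $r\ge c^2/(\log c)^{O(1)}$.

Take $c$ large, so that $c<r\le N$. After negating variables, the all-zero input is a 0-input with no certificate of size less than $r$. Let $q\le(2N+1)^c$ be the number of terms. Write $A_\phi$ and $E_\phi$ for the disjoint sets of unnegated and negated variables of a term $\phi$. Each $A_\phi$ is nonempty, and:

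(a) Every set of fewer than $r$ variables is disjoint from some $A_\phi$.

(b) For $\phi\ne\psi$, either $A_\psi\cap E_\phi$ or $A_\phi\cap E_\psi$ is nonempty.

Choose a prime $Q\in[N,2N]$, and let $X\subseteq\mathbb F_Q^N$ be a Reed–Solomon code of dimension $r$. Distinct codewords agree in fewer than $r$ positions. Any values on at most $r$ positions extend to a codeword. For $x,y\in X$, set
$$\theta_{\phi,x}(y)=\begin{cases}0&\text{if }y\text{ agrees with }x\text{ everywhere on }A_\phi,\\ 1&\text{if }y\text{ differs from }x\text{ everywhere on }A_\phi,\\ -1/(2q)&\text{otherwise.}\end{cases}$$
For a probability distribution $\mu$ on $X$, define
$$\Theta_{\phi,x}=\mathbb E_{y\sim\mu}\,\theta_{\phi,x}(y),\qquad \lambda_{i,a}=\Pr_{y\sim\mu}[y_i=a].$$
Since $\Theta_{\phi,x}$ depends on $x$ only through its values on $A_\phi$, there are at most $qQ^c+NQ$ of these quantities. Let $\Omega$ be the relative interior of the polytope of their possible values. Identify its affine hull with $\mathbb R^n$ by choosing $n$ of them as coordinates.

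Put $\eta=1/(16q^2)$, and define the pocket
$$R_x=\{\Theta_{\phi,x}<\eta\text{ for all }\phi\}\cap\Omega .$$
It is nonempty, since all $\Theta_{\phi,x}$ vanish at the point mass on $x$.

By (a), $\sum_\phi\theta_{\phi,x}(y)\ge1/2$ for every $y\ne x$. So any $\mu$ representing a point of $\bar R_x$ satisfies
$$\mu(x)\ge1-2q\eta=1-1/(8q). \tag{5}$$
In particular $\lambda_{i,x_i}>1/2$ on $\bar R_x$ for all $i$, so the pockets are disjoint.

Let $F(\phi,x)$, when nonempty, be the wall given by

- $\Theta_{\phi,x}=\eta$;
- $\lambda_{i,x_i}>1/2$ for $i\in A_\phi\cup E_\phi$;
- $\Theta_{\psi,x'}<\eta$ whenever $x'_i=x_i$ for some $i\in A_\psi\cap E_\phi$.

It depends on $x$ only through its values on $A_\phi\cup E_\phi$. So there are at most $qQ^c$ walls.

*The walls are disjoint in $\Omega$.* Suppose $F(\phi,x)$ and $F(\psi,x')$ share a point of $\Omega$. The second condition forces $x$ and $x'$ to agree on all positions common to the two terms. If $\phi=\psi$, the walls coincide. Otherwise, by (b), we may assume there is an $i\in A_\psi\cap E_\phi$. Then the first wall requires $\Theta_{\psi,x'}<\eta$ and the second requires equality, a contradiction.

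*Their closures cover the boundary of each pocket.* For fixed $x$, the hyperplanes $\Theta_{\phi,x}=\eta$ are distinct. To see this, take $i\in A_\psi\cap E_\phi$ and a codeword $y$ agreeing with $x$ on $A_\phi$ but not at $i$. The forms $\Theta_{\phi,x}-\eta$ and $\Theta_{\psi,x}-\eta$ both equal $-\eta$ at the point mass on $x$, and they differ at the point mass on $y$. So they are not proportional.

It therefore suffices to consider a boundary point of $R_x$ in $\Omega$ at which exactly one constraint, $\Theta_{\phi,x}\le\eta$, is tight. We show that it lies in $F(\phi,x)$. The first condition holds by assumption and the second by (5). In the third, necessarily $\psi\neq\phi$. If $x'$ agrees with $x$ on all of $A_\psi$, the inequality is another constraint of $R_x$ and is strict. Otherwise $\theta_{\psi,x'}(x)=-1/(2q)$, and (5) gives
$$\Theta_{\psi,x'}\le-\frac{7}{16q}+\frac1{8q}<0 .$$

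Take $s=2((2N+1)Q)^c$. This bounds both $n$ and the number of walls, and $c\le\log s=O(c\log c)$. The vertices of $\bar\Omega$ have coordinates in $\{0,1,-1/(2q)\}$, so Cramer's rule gives precision $\mathrm{poly}(s)$. The number of pockets is
$$Q^r\ge2^{\log^2s/(\log\log s)^{O(1)}}.$$

**Consequences.** Mark one rational point of length $\mathrm{poly}(s)$ in each pocket. The marked points are shattered.

A label query reveals the label of at most one pocket. While some pocket is undecided, an adversary can answer any equivalence query with its marked point, labeled against the proposed circuit. This forces $M$ queries.

Finally, label the pockets independently at random and use the uniform distribution on the marked points. After $M/2$ examples and label queries, at least half the labels are unseen. The expected error is at least $1/4$. ∎

### 8.5 Proofs of the Propositions

**Proposition 1.** (1) Exclude the finitely many output biases for which $\mathcal N$ vanishes identically on a full-dimensional activation region or on a facet of one. As walls, take the nonempty intersections of $\{\mathcal N=0\}$ with the interiors of the regions. They are disjoint, and there are at most $s$ of them. The rest of the zero set has dimension at most $n-2$. Since $\partial f$ is a union of $(n-1)$-dimensional pieces of the zero set, the closures of the walls cover it.

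(2) We may take the positive polyhedra $C_i$ and the negative polyhedra $D_j$ to be closed, full-dimensional and contained in $\bar\Omega$. As walls, take the relative interiors of those $C_i\cap D_j$ that have dimension $n-1$. The boundary lies in $\bigcup(C_i\cap D_j)$, so by dimension the closures of the walls cover it. Near any point of a wall, $C_i$ and $D_j$ contain opposite half-balls. There $f$ is almost everywhere the indicator of a halfspace, so all walls through that point lie in the same hyperplane.

(3) Use all $\kappa$ families of walls together. Among $\kappa+1$ walls through a point of $\Omega$, two belong to the same family and have parallel normals. ∎

**Proposition 2.** The positive class is $\bigcup_i\{x_i\le y_j\text{ for all }j\}$, and the negative class is $\bigcup_j\{y_j<x_i\text{ for all }i\}$.

Fix a tree, and consider the inputs whose coordinates are a permutation of $t,t^2,\dots,t^{2m}$. They are regular. For large $t$, each nonconstant test takes the sign of the coefficient of the largest variable that it involves.

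Descend the tree while assigning the largest unused values to variables. A test is already decided if it involves an assigned variable, or if its variable coefficients do not have both signs. Otherwise, either outcome can be forced by assigning the next value to one more variable.

While fewer than $m$ variables are assigned, the smallest coordinate can still be either an $x_i$ or a $y_j$, so the current node is not a leaf. The tree therefore contains a subdivision of the complete binary tree of depth $m$. ∎
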